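# Dynamic Sensing by Thresholding: A Short Proof of the Optimal Allocation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier with a limited average acquisition budget can spend more on some samples than on others. Richman and Mannor (2015) showed that the unique best allocation equalizes the marginal gain over all samples that receive resources. We give a short proof of their theorem by replacing each allocation with the region under its graph. The optimal region is a superlevel set of the marginal gain, and its level is a quantile. One observation, that level sets have measure zero, shows both that the budget is met exactly and that the optimum is unique. The proof uses only basic facts about measures, and it allows unbounded feature spaces and unbounded marginal gains.

## 1. Introduction

Accurate features cost power, time or bandwidth. When only the average cost is limited, a system can take a cheap first look at a sample and then decide how much to spend on a second one. The main theorem of Richman and Mannor (2015, Theorem 1) describes the best such decision: keep spending on a sample until the marginal reduction in error falls to a common level $\lambda$, chosen to exhaust the budget.

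Their proof argues that a minimizer exists, studies the budget as a function of $\lambda$, invokes the Euler equation, and classifies its solutions. In this paper we treat "the $t$-th unit of resource spent on sample $x$" as an item for sale. All items have the same price, so the best purchase consists of the most valuable ones. Because returns are strictly diminishing, this purchase is a valid allocation and ties have measure zero.

Our contribution is a proof of the whole theorem along these lines, consisting of one quantile and one identity. It uses no compactness and no variational calculus. It also avoids the study of the inverse marginal gain as a function of $\lambda$, on which the classical multiplier proof rests.

**Related works** The theorem has an older counterpart in search theory (Koopman, 1957; de Guenin, 1961; Arkin, 1964). In the notation of Section 2, take $\tilde p$ as the target density, $y=\tilde p(x)r$ as the search effort, and $G(x,0)-G(x,y/\tilde p(x))$ as the detection function. The allocation formula then becomes the optimal plan for a regular detection function (Stone, 1975, Sections 2.1–2.2; see Hong, 2022, 2026, for recent accounts). Stone's argument, based on the multiplier method of Everett (1963), is the simplest earlier proof we know. It is our main point of comparison.

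The ideas we use are classical. Choosing a threshold as a quantile, and comparing two sets through the sign of an integrand, come from the proof of the lemma of Neyman and Pearson (1933); see Lehmann and Romano (2005, Theorem 3.2.1). In analysis the same result is called the bathtub principle (Lieb and Loss, 2001, Theorem 1.14). The closest precedent we know is Kadane (1967), who applies the Neyman–Pearson lemma to discrete search with "the $j$-th look in box $k$" as an item. Our proof is a continuous version of that device. None of these results is assumed below.

Section 2 states the model and Section 3 contains the proof. Section 4 compares it with the earlier proofs, and Section 5 concludes.

## 2. Model Formulation

Let $x\in\chi$ be the coarse measurement, let $\mu$ be its distribution, and let $\mathbb E$ denote expectation under $\mu$. Let $G(x,r)$ be the expected error caused by noise when $r\ge0$ resources are spent after seeing $x$. Let $g(x,t)=g_x(t)$ be the marginal gain at spending level $t$. Richman and Mannor write $\tilde x,\overline G,\overline g$ for our $x,G,g$. Both functions are measurable, and we assume the following for every $x$.

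- **(A1)** For all $r\geq 0$, we have $0\le G(x,r)\le1$ and $G(x,r)=G(x,0)-\int_0^r g_x(t)\,dt$.
- **(A2)** The function $g_x$ is positive, continuous and strictly decreasing on $(0,\infty)$.

We write $g(x,0)=\lim_{t\downarrow0}g_x(t)$, which may be infinite.

Both conditions hold in the original model. There, (A2) and the positivity of $G$ are standing assumptions, and $G\le1$ because $G$ is an average of quantities bounded by one. The integral formula is the fundamental theorem of calculus, averaged over the true feature vector. The original theorem also takes $\chi\subset\mathbb R^d$ to be compact and $\mu$ to have a density $\tilde p>0$. We need neither assumption.

An *allocation* is a measurable function $r:\chi\to[0,\infty)$. Given a budget $\beta>0$, the problem is

$$
\min_r\; L(r)=\mathbb E\,G(x,r(x))\qquad\text{subject to}\qquad \mathbb E\,r\le\beta. \tag{1}
$$

**An example** Consider a linear classifier and Gaussian noise of variance $1/r$ in each direction. Let $M$ be the distance from the true feature vector to the decision boundary, and suppose that $M>0$ almost surely given $x$. With $\Phi$ the standard normal distribution function, the probability that noise changes the decision, and its rate of decrease, are

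$$
G(x,r)=\mathbb E\big[\Phi(-M\sqrt r)\mid x\big],\qquad
g(x,t)=\mathbb E\Big[\frac{M e^{-M^2t/2}}{2\sqrt{2\pi t}}\;\Big|\;x\Big].
$$

The last integrand is positive, continuous and strictly decreasing in $t$, and it is at most $1/t$. Hence (A1) and (A2) hold. Here $g(x,0)=\infty$, which is why we allow that value.

## 3. Finding the Optimal Allocation by Thresholding

The following statement contains Theorem 1 of Richman and Mannor (2015).

**Theorem 1.** *Assume (A1) and (A2), and let $\beta>0$. For each $s>0$ the formula*

$$
r_s(x)=\begin{cases}0, & g(x,0)\le s,\\ g_x^{-1}(s), & g(x,0)>s\end{cases} \tag{2}
$$

*defines an allocation. There is exactly one $\lambda>0$ with $\mathbb E\,r_\lambda=\beta$. The allocation $r_\lambda$ solves (1), and every solution of (1) equals $r_\lambda$ almost surely.*

*Proof.* After restating the problem in terms of sets, we choose the threshold in Part 1 and compare the resulting set with its competitors in Part 2.

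Let $\nu$ be the product of $\mu$ and Lebesgue measure on $\chi\times(0,\infty)$. For an allocation $r$ put $A_r=\{(x,t):0<t<r(x)\}$. Integrating first in $t$ and using (A1) gives

$$
\nu(A_r)=\mathbb E\,r,\qquad L(r)=L(0)-\int_{A_r}g\,d\nu,\qquad \int g\,d\nu\le1. \tag{3}
$$

Fix $s>0$. The set $\{t>0:g_x(t)>s\}$ is empty if $g(x,0)\le s$. Otherwise it is an interval $(0,\rho)$, where $\rho\le1/s$ by (A1) and $g_x(\rho)=s$ by continuity. So $r_s(x)$ is well defined, and it is measurable because it is the length of a section of $\{g>s\}$. Also, $\{g=s\}$ has at most one point above each $x$. Therefore

$$
A_{r_s}=\{g>s\},\qquad \nu(g=s)=0. \tag{4}
$$

**Part 1** Define

$$
\lambda=\inf\{s>0:\ \nu(g>s)\le\beta\}.
$$

This is finite, since $\nu(g>s)\le1/s$ by (3). As $s\downarrow\lambda$, the sets $\{g>s\}$ have measure at most $\beta$ and increase to $\{g>\lambda\}$. Thus $\nu(g>\lambda)\le\beta$, and $\lambda>0$ because $\nu(g>0)=\infty$. As $s\uparrow\lambda$, the sets have finite measure greater than $\beta$ and decrease to $\{g\ge\lambda\}$. Hence

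$$
\nu(g>\lambda)\le\beta\le\nu(g\ge\lambda). \tag{5}
$$

By (3) and (4), both ends equal $\mathbb E\,r_\lambda$. So $\mathbb E\,r_\lambda=\beta$.

**Part 2** Take any $\lambda>0$ with $\mathbb E\,r_\lambda=\beta$, and put $A=A_{r_\lambda}=\{g>\lambda\}$. Let $r$ be feasible. Using (3) and writing $g=(g-\lambda)+\lambda$, we get

$$
L(r)-L(r_\lambda)=\int g\,(\mathbf 1_A-\mathbf 1_{A_r})\,d\nu
=\int_{A\triangle A_r}|g-\lambda|\,d\nu+\lambda(\beta-\mathbb E\,r). \tag{6}
$$

Both terms on the right are nonnegative, so $r_\lambda$ is optimal. If $r$ is optimal too, the integral vanishes. Its integrand is positive $\nu$-almost everywhere by (4), so $\mathbb E|r-r_\lambda|=\nu(A\triangle A_r)=0$.

In particular, two thresholds that meet the budget give the same allocation almost surely. Since $\beta>0$, the two allocations share a value $\rho>0$ at some $x$, and by (2) both thresholds equal $g_x(\rho)$. $\square$

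**Remark 1.** When $\mu$ has a density $\tilde p>0$, "almost surely" means Lebesgue almost everywhere on $\chi$. This is the strongest possible form of uniqueness, since changing $r$ on a null set affects neither its cost nor its loss.

**Remark 2.** If $g(\cdot,t)$ is continuous for each $t>0$, then so is $r_\lambda$. Indeed, the sets $\{r_\lambda>t\}=\{g(\cdot,t)>\lambda\}$ and $\{r_\lambda<t\}=\{g(\cdot,t)<\lambda\}$ are open for every $t>0$. In that case the theorem also holds when (1) is restricted to continuous allocations.

**Remark 3.** The same argument finds all solutions when (A2) is weakened to "$g_x$ is positive and nonincreasing". Let $r^-(x)$ and $r^+(x)$ be the lengths of $\{g_x>\lambda\}$ and $\{g_x\ge\lambda\}$, both at most $1/\lambda$. The proof of (5) is unchanged and gives $\mathbb E\,r^-\le\beta\le\mathbb E\,r^+$. With $A=\{g>\lambda\}$, the right side of (6) still equals $L(r)$ up to an additive constant. For feasible $r$, it vanishes exactly when $\mathbb E\,r=\beta$ and $r^-\le r\le r^+$ almost surely. A convex combination of $r^-$ and $r^+$ meets these conditions, so they characterize the solutions.

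In the example of Section 2, every sample receives the positive amount $r$ that solves $g(x,r)=\lambda$. If the coarse measurement determines the distance $M=m$, squaring this equation gives

$$
r_\lambda=\frac1{m^2}\,W\!\left(\frac{m^4}{8\pi\lambda^2}\right),
$$

where $W$ is the inverse of $u\mapsto ue^u$ on $[0,\infty)$. This tends to zero both as $m\to0$ and as $m\to\infty$. It agrees with Richman and Mannor's observation that resources should go to samples at intermediate distances from the boundary.

## 4. Comparison with Earlier Proofs

The table shows how each proof handles the four claims of the theorem. Write $Q(s)=\mathbb E\,r_s$.

| Claim | Richman and Mannor | Multiplier proof | Section 3 |
|---|---|---|---|
| Some $\lambda$ meets the budget | Monotonicity and two limits of $Q$ | Continuity of $s\mapsto r_s(x)$, continuity and two limits of $Q$, intermediate value theorem | Quantile (5) |
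| A minimizer exists | Separate truncation argument | Follows from optimality | Follows from optimality |
| $r_\lambda$ is optimal | Euler equation | Pointwise minimization of $G(x,r)+\lambda r$ | Identity (6) |
| The solution is unique | Case analysis of the Euler equation | Strict pointwise minimum, strict monotonicity of $Q$ where positive | Identity (6) |

Compared with the original proof, the existence argument and the Euler equation disappear. So do two steps that it leaves implicit: the compactness needed to pass from bounded allocations to a minimizer, and the continuity needed to solve $Q(\lambda)=\beta$.

The multiplier proof is already much shorter than the original, so the saving over it is smaller. Identity (6) is an exact form of its Lagrangian inequality, and the main gain lies in finding $\lambda$. The multiplier proof shows that $s\mapsto r_s(x)$ is continuous, including at the junction $s=g(x,0)$, and determines its limits at $0$ and $\infty$. It then carries each of these facts through the expectation and inverts $Q$.

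Part 1 needs none of these facts about $r_s(x)$. The inequalities (5) hold for every positive integrable function on a space of infinite measure, and they become equalities because a graph has measure zero. That same observation supplies uniqueness. Remark 3 shows that the difference is more than one of notation: there $Q$ can jump, so the intermediate value step fails, while (5) still produces the correct threshold.

Our description of the multiplier proof follows Hong (2022) and our recollection of Stone (1975). We could not consult the full texts of the older search literature, and we claim no priority for viewing effort as a subset of a product space.

## 5. Conclusion

Once an allocation is viewed as a set, its cost is a measure and its benefit is an integral. The dynamic sensing theorem then says that the best set of a given measure is a superlevel set of the marginal gain. This yields existence, the formula and uniqueness from Tonelli's theorem, Markov's inequality and the continuity of measures. It also gives, in (6), the exact excess error of any other feasible allocation: one term for resources spent in the wrong place and one for budget left unspent.
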